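# Polynomial rates in severely ill-posed functional lagged regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider functional lagged regression with scalar responses and Gaussian errors. The impulse response coefficients have summable Sobolev-type norms and negligible energy at lags comparable to the sample size. We determine how far the eigenvalues of the input's spectral density operator limit the estimation of these coefficients. Among weakly dependent inputs with prescribed eigenvalues, some input admits a polynomial rate if and only if the eigenvalues decay at most *doubly exponentially*. For independent inputs, exponential decay already forces a logarithmic rate. For polynomial and exponential decay, we find the supremum of the attainable exponents, and it exceeds the exponent for independent inputs. The lower bounds hold for every input in the class and every estimator. The upper bounds hold for specially constructed Gaussian inputs and an estimator that does not use their law.

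## 1. Introduction

This paper studies how accurately the impulse response of a functional lagged regression can be estimated when the eigenvalues of the spectral density operator of the input are given. The model was introduced by Hörmann et al. (2015). For scalar responses it reads

$$Y_t=\sum_{k\in\mathbb Z}\langle b_k,X_{t-k}\rangle+\varepsilon_t,\tag{1.1}$$

where $(X_t)$ is a stationary sequence in a Hilbert space.

For independent regressors and a single lag, the role of the covariance eigenvalues $\lambda_j$ is well understood, see Hall and Horowitz (2007) and Cardot and Johannes (2010). A slope of smoothness $s$ can at best be estimated at the rate $n^{-s/(2s+\alpha+1)}$ if $\lambda_j\asymp j^{-\alpha}$, and at the rate $(\log n)^{-s}$ if $\lambda_j=e^{-j}$.

Methods for (1.1) invert the spectral density operator frequency by frequency, so its eigenvalues, the *dynamic* eigenvalues, take the place of the $\lambda_j$. Hörmann et al. (2015) use spectral truncation. For summable $\|b_k\|$ and $L^4$-$m$-approximable inputs with simple positive dynamic eigenvalues, they prove consistency in the loss $\max_h\|\hat b_h-b_h\|$. Pham and Panaretos (2018) use Tikhonov regularization. Under frequency-wise decay conditions, they bound the summed squared error by the rate for independent data times a bandwidth penalty. Rubín and Panaretos (2020) treat sparsely observed curves. This work suggests that the rate for independent data is the best one can hope for.

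We show that this is not so for summable coefficients and the maximum-over-lags loss. Even with dynamic eigenvalues $\exp(-2^j)$ at every frequency, there is an input satisfying the assumptions of Hörmann et al. (2015) for which a polynomial rate is attainable. Doubly exponential decay is the exact limit. We also find the best exponent for polynomial and exponential decay. For example, with dynamic eigenvalues $e^{-j}$, its supremum over $L^4$-$m$-approximable inputs is $\min\{1/6,\,s/(2s+4)\}$. All of this refers to Gaussian errors and the smoothness class (2.1) below.

The mechanism has finite dimensional precedents. Romberg and Neelamani (2010) separate sparse channels with random probing signals, and Saligrama (2008) designs inputs with small autocorrelations for system identification. Small correlations also give sup-norm bounds in sparse regression, Lounici (2008). Our construction alternates delays and orthogonal matrices, a classical device for lossless filters, see Golay (1961) and Vaidyanathan (1993). The new difficulty is that one stationary input must serve all sample sizes, with its dynamic eigenvalues and its rate of dependence prescribed. To our knowledge, the threshold and the exponents are new.

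Section 2 states the assumptions and Section 3 defines the estimator. The main results are in Section 4, and Section 5 compares them with the spectral approach. Section 6 contains the proofs.

## 2. Model specification

Let $H$ be a real Hilbert space with a fixed orthonormal basis $(e_j)_{j\ge1}$. We complexify it when needed. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_{\mathcal S}$ and $\|\cdot\|_{\mathcal N}$. We write $x\otimes y=x\langle\cdot,y\rangle$ and $\nu_p(X)=(E\|X\|^p)^{1/p}$. The symbol $\mathbf 1_h$ is the indicator of $h=0$, and $\int$ denotes the average over $\theta\in[-\pi,\pi]$. Constants $c,C$ never depend on $n$.

We observe $(X_t,Y_t)$, $1\le t\le n$, from (1.1).

**Assumption 2.1.** The $\varepsilon_t$ are i.i.d. $N(0,1)$ and independent of the input. The input is centered and square integrable, and $X_t=f(u_t,u_{t-1},\dots)$ with i.i.d. $u_t$.

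Dependence is measured by the nonincreasing sequence

$$\delta_m=\nu_2\big(X_0-E[X_0\mid u_0,\dots,u_{1-m}]\big).$$

By Jensen's inequality, $L^4$-$m$-approximability (Hörmann and Kokoszka, 2010) implies $\sum\delta_m<\infty$, and hence $\delta_m=O(1/m)$. Put $C_h=E[X_h\otimes X_0]$ and $F_\theta=\sum_hC_he^{-\mathrm ih\theta}$, omitting the usual factor $1/2\pi$. If $\delta_m=O(1/m)$, the series converges in trace norm (Lemma 6.1). The eigenvalues of $F_\theta$ are $\lambda_1(\theta)\ge\lambda_2(\theta)\ge\dots$.

**Definition 2.1.** Let $\lambda_1>\lambda_2>\dots>0$ be summable and let $\gamma\ge1$. The class $\mathcal X(\lambda,\gamma)$ consists of all inputs with $\delta_m=O(m^{-\gamma})$ and $\lambda_j(\theta)\le\lambda_j$ for all $j,\theta$. Its subclass $\mathcal G(\lambda,\gamma)$ consists of the Gaussian linear processes with $\ker F_\theta=0$ and $\lambda_j(\theta)=\lambda_j$ for all $j,\theta$.

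Gaussian moments are equivalent, so for $\gamma>1$ the members of $\mathcal G(\lambda,\gamma)$ are $L^4$-$m$-approximable. They then satisfy every condition that Hörmann et al. (2015) impose on the input, including the one on spectral gaps.

Fix $s>0$. Put $|f|_s^2=\sum_jj^{2s}\langle f,e_j\rangle^2$ and $Se_j=j^{-s}e_j$. We consider the filters in

$$\mathcal B_n=\Big\{b:\ \sum_h|b_h|_s\le1,\quad\sum_{|h|>n/4}\|b_h\|^2\le\frac1n\Big\}.\tag{2.1}$$

The second constraint keeps the filter from escaping to lags that the sample does not cover. Given the first, it holds for large $n$ whenever $\|b_h\|=O(1/|h|)$.

## 3. Estimation of the impulse response coefficients

We take a weighted sum of the responses, with weights that balance the worst-case conditional bias against the variance. This principle comes from Donoho (1994); see also Armstrong and Kolesár (2018). Let $N=\lfloor n/4\rfloor$. For $|h|\le N$ and weights $w_t\in H$, $N<t\le n-N$, set

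$$Q_h^2(w)=\max_{|k|\le N}\Big\|\Big(\sum_tw_t\otimes X_{t-k}-\mathbf 1_{k-h}I\Big)S\Big\|^2+\sum_t\|w_t\|^2.$$

This function is continuous and strongly convex, so it has a unique minimizer $\hat w^h$. Define

$$\hat b_h=\sum_t\hat w_t^hY_t\quad(|h|\le N),\qquad\hat b_h=0\quad(|h|>N).$$

Apart from the data, the estimator uses only $S$. We compare

$$R_n(X)=\sup_{b\in\mathcal B_n}E\max_{h\in\mathbb Z}\|\hat b_h-b_h\|,\qquad r_n(X)=\inf_{\tilde b_0}\sup_{b\in\mathcal B_n}E\|\tilde b_0-b_0\|.$$

The infimum is over all estimators, including those that use the law of $X$. Clearly $r_n\le R_n$. We bound $R_n$ from above and $r_n$ from below.

**Proposition 3.1.** *Suppose Assumption 2.1 holds and $X\in\mathcal X(\lambda,1)$ is Gaussian. There is a constant $C$ such that, for all $n\ge2$ and all finite rank operators $T$,*

$$R_n(X)\le C(\log n)^{3/2}\Big\{\sup_h\|(TC_h-\mathbf 1_hI)S\|+\frac{1+\nu_2(TX_0)}{\sqrt n}\Big\}.$$

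Only the Fourier coefficients of $(TF_\theta-I)S$ need to be small. This can happen although $F_\theta$ is not approximately inverted at any frequency.

## 4. Rates of convergence

Assumption 2.1 is in force throughout. The inputs we construct depend on $\lambda$, $\gamma$, $s$ and the basis, but not on $n$.

**Theorem 4.1.** *For any $s>0$ and $\gamma\ge1$, the following are equivalent.*

*(i) There is $\beta>1$ such that $\lambda_j\ge\exp(-\beta^j)$ for all $j$.*

*(ii) $R_n(X)=O(n^{-\kappa})$ for some $X\in\mathcal G(\lambda,\gamma)$ and some $\kappa>0$.*

*(iii) $r_n(X)=O(n^{-\kappa})$ for some $X\in\mathcal X(\lambda,1)$ and some $\kappa>0$.*

For $\alpha>1$ define

$$a=\frac{\alpha-1}{2\gamma},\qquad s'=s+\frac a2,\qquad\alpha'=\frac{\alpha+a}{1+a},$$

$$\kappa_\alpha=\min\Big\{\frac{s'}{2s'+\alpha+1},\ \frac s{2s+\alpha'+1}\Big\}.$$

**Theorem 4.2.** *Suppose $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$. Every $X\in\mathcal X(\lambda,\gamma)$ satisfies $r_n(X)\ge cn^{-\kappa_\alpha}$ for large $n$. Some $X\in\mathcal G(\lambda,\gamma)$ satisfies $R_n(X)=O(n^{-\kappa_\alpha}(\log n)^C)$.*

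Since $s'>s$ and $\alpha'<\alpha$, we have $\kappa_\alpha>s/(2s+\alpha+1)$. Serial dependence can be worth $a/2$ additional derivatives or a reduction of $\alpha$ to $\alpha'$, whichever gains less. As $\alpha\to\infty$, the exponent has the positive limit

$$\kappa_\infty=\min\Big\{\frac1{4\gamma+2},\ \frac s{2s+2\gamma+2}\Big\}.$$

**Theorem 4.3.** *Suppose $\lambda_j$ decays faster than every power of $j$, and $\log\log(1/\lambda_j)=o(j)$. Let $\eta>0$. Every $X\in\mathcal X(\lambda,\gamma)$ satisfies $r_n(X)\ge cn^{-\kappa_\infty-\eta}$ for large $n$. Some $X\in\mathcal G(\lambda,\gamma)$, depending on $\eta$, satisfies $R_n(X)=O(n^{-\kappa_\infty+\eta})$.*

## 5. Comparison with the spectral approach

The gain requires serial dependence, and it is lost if the coefficients are only square summable. To state this, put

$$\varrho_n=\max_{K\ge1}\min\Big\{K^{-s},\ K\Big(n\sum_{j>K}\lambda_j\Big)^{-1/2}\Big\}.$$

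We also consider the estimator of Hörmann et al. (2015) with a common lag window for both spectra. Viewed as a functional on $H$, it is

$$\check b_0=\int\widehat F^{YX}_\theta\sum_{j\le K_\theta}\hat\lambda_j(\theta)^{-1}\hat\varphi_j(\theta)\otimes\hat\varphi_j(\theta),$$

where $(\hat\lambda_j,\hat\varphi_j)$ are the eigenpairs of the lag window estimator $\widehat F_\theta$.

**Proposition 5.1.** *Suppose Assumption 2.1 holds, $X\in\mathcal X(\lambda,1)$ and $n\ge4$.*

*(a) If the $X_t$ are independent, then $r_n(X)\ge c\varrho_n$.*

*(b) If the first constraint in (2.1) is replaced by $\sum_h|b_h|_s^2\le1$, then $r_n(X)\ge c\varrho_n$ also for dependent $X$.*

*(c) Suppose $K_\theta$ is a function of the inputs, and $P(\sup_\theta K_\theta\le K)\ge1/2$ for an integer $K\ge1$. Then $\sup_{b\in\mathcal B_n}E\|\check b_0-b_0\|\ge(2K)^{-s}/4$.*

The consistency theorem of Hörmann et al. (2015) retains only eigenvalues with $\hat\lambda_j\ge2\psi_n$, where $\sup_\theta\|\widehat F_\theta-F_\theta\|=o_P(\psi_n)$. If $\psi_n\ge n^{-1/2}$, as in their suggested choice, then (c) applies for large $n$ with $K=\#\{j:\lambda_j\ge n^{-1/2}\}$. For $\lambda_j=\exp(-2^j)$, the maximal risk of $\check b_0$ is therefore at least $c(\log\log n)^{-s}$. This includes the input of Theorem 4.1, for which $R_n$ decays polynomially.

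Table 1 gives examples for $s=1$. Its last column is the supremum of the attainable exponents over $L^4$-$m$-approximable inputs with the given dynamic eigenvalues. It follows from our lower bounds with $\gamma=1$ and our upper bounds with $\gamma\downarrow1$.

| $\lambda_j$ | Order of $\varrho_n$ | Supremum of exponents |
|---|---|---|
| $j^{-2}$ | $n^{-1/5}$ | $3/14$ |
| $j^{-4}$ | $n^{-1/7}$ | $5/26$ |
| $e^{-j}$ | $1/\log n$ | $1/6$ |
| $\exp(-2^j)$ | $1/\log\log n$ | positive |
| $\exp(-j!)$ | $\log\log\log n/\log\log n$ | $0$ |

Table 1: The lower bound for independent inputs and the best exponent for dependent inputs.

**Discussion of results.** The upper bounds concern designed inputs. If $\delta_m$ decays geometrically, letting $\gamma\to\infty$ in Theorem 4.2 shows that the exponent $s/(2s+\alpha+1)$ cannot be improved. We have not determined the logarithmic factor in Theorem 4.2, nor the best exponent for doubly exponential decay.

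## 6. Proofs

For a filter $b$ put $v_\theta=\sum_kb_ke^{\mathrm ik\theta}$ and

$$\mathcal E(b)=E\Big(\sum_k\langle b_k,X_{-k}\rangle\Big)^2=\int\langle F_\theta v_\theta,v_\theta\rangle.$$

Conditioning on the whole input shows that the Kullback–Leibler divergence between the laws of the sample under $b$ and $b'$ satisfies

$$\mathrm{KL}(b,b')\le n\,\mathcal E(b-b')/2.\tag{6.1}$$

By Pinsker's inequality, their total variation distance is at most $(\mathrm{KL}/2)^{1/2}$.

### 6.1. Auxiliary lemmas

For fixed $m$ write $\widetilde X_t=E[X_t\mid u_t,\dots,u_{t-m+1}]$ and $X^\circ_t=X_t-\widetilde X_t$. Quantities derived from these processes carry the same marks.

**Lemma 6.1.** *If $\delta_m=O(1/m)$, then $\sum_h\|C_h\|_{\mathcal N}<\infty$ and $\|C_h\|_{\mathcal N}=O(1/|h|)$. The same holds for $\widetilde X$ and $X^\circ$.*

**Proof.** Let $\mathcal F_t=\sigma(u_t,u_{t-1},\dots)$ and $p_k=\nu_2(E[X_0|\mathcal F_{-k}]-E[X_0|\mathcal F_{-k-1}])$. Then

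$$\sum_{k\ge l}p_k^2=\nu_2^2(E[X_0|\mathcal F_{-l}])\le\delta_l^2.$$

The Cauchy–Schwarz inequality on dyadic blocks gives $\sum p_k<\infty$. Orthogonality of martingale differences gives $\|C_h\|_{\mathcal N}\le\sum_kp_kp_{k+|h|}$, and both claims follow. For $k\ge m$, the $p_k$ of $\widetilde X$ vanish and those of $X^\circ$ equal those of $X$. □

**Lemma 6.2.** *Let $X\in\mathcal X(\lambda,1)$, and let $K,L,m$ be positive integers with $L\le\min(m,n/4)$. Put $d=\lceil8mK/L\rceil$ and $\tau=4\sum_{j>K}\lambda_j+6\delta_m^2$. Then*

$$r_n(X)\ge\frac1{32}\min\Big\{d^{-s}L^{-1/2},\ \frac d{6\sqrt{n\tau}}\Big\}.$$

*For the class in Proposition 5.1(b), the factor $L^{-1/2}$ can be omitted.*

**Proof.** For a nonnegative trace class operator $A$, let $\operatorname{tail}_r(A)$ be the sum of all but its $r$ largest eigenvalues. By Ky Fan's principle, this is monotone in $A$, does not increase under compression, and satisfies $\operatorname{tail}_{r+r'}(A+A')\le\operatorname{tail}_r(A)+\operatorname{tail}_{r'}(A')$.

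Since $\widetilde X=X-X^\circ$, we have $\widetilde F_\theta\le2F_\theta+2F_\theta^\circ$. Hence

$$\int\operatorname{tail}_K(\widetilde F_\theta)\le2\sum_{j>K}\lambda_j+2\delta_m^2.$$

Let $\Sigma=(C_{l-k})_{0\le k,l<L}$ be the covariance operator of $(X_0,\dots,X_{1-L})$. Because $\widetilde C_h=0$ for $|h|\ge m$, we have for every $\theta$

$$\widetilde\Sigma=\frac1{2m}\sum_{r=1}^{2m}\big(e^{\mathrm i(l-k)\theta_r}\widetilde F_{\theta_r}\big)_{k,l},\qquad\theta_r=\theta+\frac{\pi r}m.$$

The $r$th block matrix has the same nonzero eigenvalues as $L\widetilde F_{\theta_r}$. Averaging over $\theta$ gives $\operatorname{tail}_{2mK}(\widetilde\Sigma)\le L\int\operatorname{tail}_K(\widetilde F_\theta)$. As $\Sigma\le2\widetilde\Sigma+2\Sigma^\circ$ and $\operatorname{tr}\Sigma^\circ=L\delta_m^2$, we obtain $\operatorname{tail}_{2mK}(\Sigma)\le L\tau$.

Compress $\Sigma$ to $\operatorname{span}(e_1,\dots,e_d)^L$. On this space there is a real orthogonal projection $\Pi$ with

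$$\operatorname{tr}(I-\Pi)\le2mK\le dL/4,\qquad\operatorname{tr}(\Pi\Sigma\Pi)\le L\tau.$$

By averaging, some diagonal block $h$ satisfies both $\operatorname{tr}(I-\Pi_{hh})\le d/2$ and $\operatorname{tr}(\Pi\Sigma\Pi)_{hh}\le2\tau$. Thus $\Pi_{hh}$ has $p\ge d/3$ orthonormal eigenvectors $v_i$ with eigenvalues $\pi_i\ge1/4$.

Place $v_i$ in block $h$, apply $\Pi$, and shift the lags so that $h$ becomes $0$. The resulting filters $g^i$ are supported on lags of modulus less than $L$. They satisfy $g_0^i=\pi_iv_i$ and $\sum_i\mathcal E(g^i)\le2\tau$.

We finish with Assouad's argument, see Tsybakov (2009). Let $\epsilon$ be the minimum in the statement, and put

$$b^\omega=\epsilon p^{-1/2}\sum_i\omega_ig^i,\qquad\omega\in\{0,1\}^p.$$

As $\Pi$ is a contraction, $\sum_k|b_k^\omega|_s^2\le d^{2s}\epsilon^2$ and $\sum_k|b_k^\omega|_s\le d^sL^{1/2}\epsilon$. So $b^\omega$ is admissible.

By (6.1), changing $\omega_i$ gives a divergence of at most $n\epsilon^2\mathcal E(g^i)/(2p)$. The average of these bounds over $i$ is at most $9n\epsilon^2\tau/d^2\le1/4$. The average total variation distance is therefore below $1/2$. Under the uniform prior, any estimator of $\omega$ makes at least $p/4$ errors in expectation.

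Now estimate $\omega_i$ by rounding $\langle\tilde b_0,v_i\rangle$ to the nearer of its two possible true values. If this makes $e$ errors, then $\|\tilde b_0-b_0^\omega\|\ge(\epsilon/8)\sqrt{e/p}\ge\epsilon e/(8p)$. The risk is thus at least $\epsilon/32$. □

The next three lemmas construct the inputs. Call a real square matrix polynomial $U(z)$ *lossless of length $m$* if it has degree less than $m$ and is unitary for $|z|=1$. Such filters preserve dynamic eigenvalues.

**Lemma 6.3.** *For each $B\ge1$ there is $C_B$ with the following property. Let $k\le d$ and $M\le d^B$ be powers of two. Let $\Lambda$ be a diagonal $d\times d$ matrix whose first $k$ entries equal $\sigma>0$ and whose other entries lie in $[0,\sigma/d]$. Put $\bar\sigma=\operatorname{tr}\Lambda/d$. Then there is a lossless $U$ of length $Md/k$ such that, for $|z|=1$,*

$$U(z)\Lambda U(z)^*-\bar\sigma I=\sum_hD_hz^h,\qquad\max_h\|D_h\|\le C_B\bar\sigma M^{-1/2}.$$

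*If $k=d$, all $D_h$ vanish.*

**Proof.** The last claim is clear. For any lossless $U$ the left side has trace zero, so $\operatorname{tr}D_h=0$ for all $h$.

For $q$ dividing $d$, let $\Delta_q(z)=\operatorname{diag}(I,zI,\dots,z^{q-1}I)$ with blocks of size $d/q$. Start with $U=\Delta_{d/k}(z)O$, where the orthogonal matrix $O$ maps $(x,0,\dots,0)$ to $\sqrt{k/d}\,(x,\dots,x)$ for $x\in\mathbb R^k$. The first $k$ entries of $\Lambda$ contribute Fourier coefficients of norm at most $\sigma k/d\le\bar\sigma$. The others contribute at most $\sigma/d\le\bar\sigma$. Hence $\max\|D_h\|\le3\bar\sigma$. This proves the lemma for bounded $d$, so we may assume that $d$ is large in terms of $B$.

Suppose $U$ has length $m\le d^{B+1}$ and $\max\|D_h\|=\mu>0$. Let $q\le\sqrt d$ be a power of two. For $W\in SO(d)$, the filter

$$U^+(z)=\Delta_q(z^m)WU(z)$$

is lossless of length $qm$. Block $(x,y)$ of its coefficient $D_h^+$ is block $(x,y)$ of $WD_{h-(x-y)m}W^\top$. For fixed $h$, this is nonzero for at most two values of $x-y$. Consequently

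$$\max_h\|D_h^+\|\le2\max_{l,x,y}\|(WD_lW^\top)_{xy}\|.$$

Draw $W$ from Haar measure. A function on $SO(d)$, $d\ge3$, that is $\ell$-Lipschitz in $\|\cdot\|_{\mathcal S}$ exceeds its mean by $t$ with probability at most $\exp(-cdt^2/\ell^2)$, where $c$ is absolute (Meckes, 2019, Chapter 5). For unit vectors $v,v'$, the function $\langle WD_lW^\top v,v'\rangle$ is $2\mu$-Lipschitz. Its mean is zero, since $E[WD_lW^\top]=d^{-1}(\operatorname{tr}D_l)I$.

The norm of a block is at most twice the maximum of its bilinear form over two $1/4$-nets, each of size at most $9^{d/q}$. So the probability that some block has norm above $2A\mu/\sqrt q$ is at most

$$2mq^2\,81^{d/q}\exp\big(-cA^2d/(4q)\big).$$

Since $2mq^2\le2d^{B+2}\le e^{d/q}$, this is less than one for a large absolute constant $A$. Some $W$ therefore gives $\max\|D_h^+\|\le4A\mu/\sqrt q$.

Write $M$ as a product of at most $\lceil3B\rceil$ such numbers $q$, and apply this step once for each factor. □

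Each coordinate of $b$ must be probed at infinitely many levels of accuracy. The next lemma lets us do this with mutually orthogonal probes.

**Lemma 6.4.** *Let $\mathcal K=\bigoplus_{i\ge1}\mathcal K_i$ with finite dimensional $\mathcal K_i$. Let $V_i:\mathcal K_i\to\operatorname{span}(e_1,\dots,e_{N_i})$ be contractions, and put $c_i=1/(20i^2)$. There is an isometry $J:\mathcal K\to H$, with range of infinite codimension, whose restriction to $\mathcal K_i$ is $J_i=c_iV_i+J_i'$. Here $\|J_i'\|\le1$, and the range of $J_i'$ is orthogonal to $e_1,\dots,e_{N_i}$.*

**Proof.** We may enlarge the $N_i$ so that they increase. Choose an isometry $\iota:\mathcal K\to H$, with range of infinite codimension, that maps $\mathcal K_i$ into $\operatorname{span}(e_j:j>N_i)$. Let $A$ act as $c_iV_i$ on $\mathcal K_i$, and put $G=\iota^*A$. Then $G_{ji}=0$ for $j\ge i$.

Block operators on $\mathcal K$ with finite norm $\|W\|_\star=(\sum\|W_{ji}\|^2)^{1/2}$ form a Banach algebra, and $\|W\|\le\|W\|_\star$. We have

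$$\|A^*A\|_\star\le\sum c_i^2<0.003,\qquad\|G\|_\star\le\Big(\sum ic_i^2\Big)^{1/2}<0.06.$$

Let $\mathcal T$ keep the blocks with $j>i$, halve the diagonal blocks, and delete the rest. The map

$$W\mapsto-\mathcal T(A^*A+G+G^*+G^*W+W^*G+W^*W)$$

sends the ball $\|W\|_\star\le1/4$ into itself, with Lipschitz constant at most $0.62$. Let $W$ be its fixed point, and put $J=A+\iota(I+W)$.

The argument of $\mathcal T$ is self-adjoint, so it equals $-(W+W^*)$. This is the identity $J^*J=I$. Since $W$ is lower triangular, $J_i'=\iota(I+W)|_{\mathcal K_i}$ has the required range. It is an orthogonal component of $J_i$, so $\|J_i'\|\le1$.

Finally, $\|J-\iota\|<1$. Hence the range of $J$ meets the infinite dimensional space $(\operatorname{ran}\iota)^\perp$ only in $0$, and it has infinite codimension. □

A *probe* consists of powers of two $k\le d$ and $M$, a variance $\sigma>0$, and two sets $\mathcal I,\mathcal J\subset\mathbb N$. We require $1\le|\mathcal I|\le d$, $|\mathcal J|=k$, and $\lambda_j\ge\sigma$ for $j\in\mathcal J$. The probe spends the eigenvalues indexed by $\mathcal J$ to measure the coordinates indexed by $\mathcal I$. Its length is $Md/k$.

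**Lemma 6.5.** *Consider probes indexed by $i\ge1$, with lengths $m_i$ and with $M_i\le d_i^B$ for a fixed $B$. Suppose the $\mathcal J_i$ are disjoint, their union has infinite complement, and*

$$\sum_{i:\,m_i>m}k_i\sigma_i=O(m^{-2\gamma}).\tag{6.2}$$

*Let $P_i$ project onto $\operatorname{span}(e_j:j\in\mathcal I_i)$. Then there are $X\in\mathcal G(\lambda,\gamma)$ and finite rank operators $T_i$ such that*

$$\sup_h\|(T_iC_h-\mathbf 1_hP_i)S\|\le\frac{C_B\,\mathbf 1\{k_i<d_i\}}{M_i^{1/2}(\min\mathcal I_i)^s}+e^{-d_i},\qquad\nu_2^2(T_iX_0)\le\frac{400\,i^4d_i^2}{k_i\sigma_i}.\tag{6.3}$$

**Proof.** Let the $u_t\in\ell^2$ be i.i.d., with independent $N(0,\lambda_j)$ coordinates. Give probe $i$ a further $d_i$ unused indices $j$ with $\lambda_j\le\sigma_i/d_i$. Do this so that infinitely many indices remain unused. Let $\mathcal K_i$ be spanned by the $k_i+d_i$ coordinates of probe $i$, and $\mathcal K_0$ by the unused ones.

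Pair each index of $\mathcal J_i$ with a different further index. Rotate each pair of coordinates so that the first has variance $\sigma_i$. These $k_i$ first coordinates and the $d_i-k_i$ unpaired ones have a covariance matrix as in Lemma 6.3, with $\bar\sigma_i\ge k_i\sigma_i/d_i$. Apply the filter of that lemma to them, and leave all other coordinates as they are.

Call the resulting process $Z$. Its components $Z^i$ in the spaces $\mathcal K_i$ are independent. At every frequency, its spectral density is unitarily equivalent to $\operatorname{diag}(\lambda_j)$. Only filtered coordinates of probes with $m_i>m$ contribute to $\delta_m^2$, and each probe contributes at most $2k_i\sigma_i$. So (6.2) gives $\delta_m=O(m^{-\gamma})$.

Let $V_i$ map $|\mathcal I_i|$ of the filtered coordinates onto the $e_j$, $j\in\mathcal I_i$, and annihilate the other coordinates of $\mathcal K_i$. Choose $N_i\ge\max\mathcal I_i$ with $\lambda_1N_i^{-s}\le c_i\bar\sigma_ie^{-d_i}$. Take $J$ from Lemma 6.4, and extend it by $\mathcal K_0$ to a unitary operator $\ell^2\to H$. Then $X_t=JZ_t$ belongs to $\mathcal G(\lambda,\gamma)$.

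Put $T_i=(c_i\bar\sigma_i)^{-1}V_iJ_i^*$. Then $T_iX_t=(c_i\bar\sigma_i)^{-1}V_iZ_t^i$ has second moment at most $d_i/(c_i^2\bar\sigma_i)$, which gives the second bound. Let $\Gamma_h$ be the autocovariance of $Z^i$, so that $\|\Gamma_h\|\le\lambda_1$. With $D_h$ from Lemma 6.3, extended by zero to $\mathcal K_i$,

$$T_iC_h=\frac{V_i\Gamma_hJ_i^*}{c_i\bar\sigma_i}=\mathbf 1_hP_i+\frac{V_iD_hV_i^*}{\bar\sigma_i}+\frac{V_i\Gamma_h(J_i')^*}{c_i\bar\sigma_i}.$$

Since $\|V_i^*S\|=(\min\mathcal I_i)^{-s}$ and $\|(J_i')^*S\|\le N_i^{-s}$, the first bound follows. □

### 6.2. Proofs of Propositions 3.1 and 5.1

*Proof of Proposition 3.1.* We use Gaussian hypercontractivity. A polynomial $\xi$ of degree $r$ in jointly Gaussian variables satisfies $\nu_p(\xi)\le(p-1)^{r/2}\nu_2(\xi)$ for $p\ge2$ (Janson, 1997, Chapter 5). By Minkowski's inequality this extends to Hilbert space valued $\xi$. Taking $p\asymp\log n$ shows that a maximum over at most $n^2$ such variables costs a factor $C(\log n)^{r/2}$.

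Let $Q=\max_hQ_h(\hat w^h)$ and $\rho_t=\sum_{|k|>N}\langle b_k,X_{t-k}\rangle$. For $|h|\le N$, the first constraint in (2.1) gives

$$\|\hat b_h-b_h\|\le Q+Q\Big(\sum_t\rho_t^2\Big)^{1/2}+\Big\|\sum_t\hat w_t^h\varepsilon_t\Big\|.$$

The second constraint gives $E\sum_t\rho_t^2\le\lambda_1$, and $\|b_h\|\le n^{-1/2}$ for $|h|>N$. Given the input, the last sum is Gaussian with second moment at most $Q^2$. Hence

$$R_n\le C(\log n)^{1/2}\nu_2(Q)+n^{-1/2}.$$

To bound $Q$, insert the weights $w_t^h=TX_{t-h}/(n-2N)$. They satisfy

$$E\max_h\sum_t\|w_t^h\|^2\le4\nu_2^2(TX_0)/n,\qquad\sum_tw_t^h\otimes X_{t-k}=TC_{k-h}+\Xi_{hk},$$

with $\Xi_{hk}$ centered. Centered jointly Gaussian vectors $y=Ag$ and $z=Bg$, with $g$ standard normal, satisfy

$$\operatorname{Var}(y^\top z)\le2\|A^\top B\|_{\mathcal S}^2\le2\|\operatorname{Cov}y\|\operatorname{tr}\operatorname{Cov}z.$$

Applying this to each entry of $\Xi_{hk}$ gives

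$$E\|\Xi_{hk}\|_{\mathcal S}^2\le\frac4n\nu_2^2(TX_0)\sum_j\sup_\theta\langle F_\theta e_j,e_j\rangle\le\frac4n\nu_2^2(TX_0)\sum_l\|C_l\|_{\mathcal N}.$$

Thus $\nu_2(Q)\le\sup_h\|(TC_h-\mathbf 1_hI)S\|+Cn^{-1/2}(\log n)\nu_2(TX_0)$. □

*Proof of Proposition 5.1.* For (a), use Lemma 6.2 with $m=L=1$ and $u_t=X_t$, so that $\delta_1=0$. For (b), use it with $m=L=\lfloor n/4\rfloor$, so that $n\delta_m^2=O(1/n)$.

For (c), let $b_0=(2K)^{-s}e_i$ with $i\le2K$, and let all other $b_h$ vanish. Then $E[\widehat F_\theta^{YX}\mid X]=\langle\widehat F_\theta\,\cdot,b_0\rangle$. Therefore

$$E[\check b_0(e_i)\mid X]=(2K)^{-s}\pi_i,\qquad\pi_i=\int\sum_{j\le K_\theta}|\langle\hat\varphi_j(\theta),e_i\rangle|^2\in[0,1].$$

With probability at least $1/2$ we have $\sum_i\pi_i\le K$. So $E(1-\pi_i)\ge1/4$ for some $i\le2K$, and Jensen's inequality gives the claim. □

### 6.3. Proofs of Theorems 4.1–4.3

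*Proof of Theorem 4.2.* For the lower bound, apply Lemma 6.2 with $m=\lceil K^a\rceil$, so that $\tau\le CK^{1-\alpha}$. The choice $L=m$ gives

$$r_n\ge c\min\{K^{-s'},\ K^{(\alpha+1)/2}n^{-1/2}\}.$$

Take $K\asymp n^{1/(2s'+\alpha+1)}$, for which $L=O(\sqrt n)$ is admissible. The choice $L=1$ gives $d\asymp K^{1+a}$ and

$$r_n\ge c\min\{d^{-s},\ d^{(\alpha'+1)/2}n^{-1/2}\}.$$

Take $d\asymp n^{1/(2s+\alpha'+1)}$. Together the two bounds give $r_n\ge cn^{-\kappa_\alpha}$. Only $\lambda_j=O(j^{-\alpha})$ was used.

For the upper bound, introduce at each level $l\ge1$ the following probes, all with $k=2^l$:

- a probe $(l,*)$ with $d=2^l$, $M=1$ and $\mathcal I=[1,2^l)$;
- for each integer $j\in[l,(1+a)l]$, a probe $(l,j)$ with $d=2^j$, $M=2^{l+\lceil al\rceil-j}$ and $\mathcal I=[2^j,2^{j+1})$.

Put $A=\lceil a\rceil+2$. Level $l$ has at most $Al$ probes. Choose their sets $\mathcal J$ disjointly in $[Al2^l,2Al2^l)$, and let $\sigma=\lambda_{2Al2^l}$. These intervals are disjoint and leave infinitely many gaps. We have $M\le d^{a+1}$. At level $l$ the lengths are at most $2^{al+1}$, and the sum of the $k\sigma$ is $O(2^{-(\alpha-1)l})=O(2^{-2\gamma al})$. So (6.2) holds. Number the probes level by level, and take $X$ from Lemma 6.5.

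For large $n$ put

$$x=\kappa_\alpha\log_2n,\qquad j_0=\lceil x/s'\rceil,\qquad j_1=\lfloor x/s\rfloor,\qquad y(j)=\frac{j+2(x-sj)}{1+a}.$$

For $j_0\le j\le j_1$ we have $j/(1+a)\le y(j)\le j$. Hence the probe $(\lceil y(j)\rceil,j)$ exists, and it has $M\ge2^{2(x-sj)}$. Let $T$ be the sum of the operators $T_i$ of these probes and of the probe $(j_0,*)$. Their sets $\mathcal I$ partition $[1,2^{j_1+1})$, and $S$ has norm at most $2^{-x}$ on the remaining coordinates. By (6.3),

$$\sup_h\|(TC_h-\mathbf 1_hI)S\|\le Cx2^{-x}.$$

All probes used have $i=O(x^2)$. Up to a factor $Cx^C$, the second bound in (6.3) is at most $2^{(\alpha+1)x/s'}$ for $(j_0,*)$, and at most $2^{2j+(\alpha-1)y(j)}$ for the others. The last exponent is affine in $j$. It equals $(\alpha+1)x/s'$ at $j=x/s'$, and $(\alpha'+1)x/s$ at $j=x/s$. The larger of these values is $(1/\kappa_\alpha-2)x$. Thus $n^{-1/2}\nu_2(TX_0)\le Cx^C2^{-x}$, and Proposition 3.1 completes the proof. □

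*Proof of Theorem 4.1, (i) ⇒ (ii), and of Theorem 4.3.* Suppose $\lambda_j\ge\exp(-C_0\beta^j)$ with $\beta>1$. Fix an integer $p\ge1$ and a large $x_0$, and put $x_l=x_0\beta^{2pl}$. For $l\ge1$ and $1\le q\le p$, define probe $i=(l-1)p+q$ by

$$k=1,\qquad d=d_{lq}=2^{\lceil qx_l/(ps)\rceil},\qquad M=2^{\lceil2x_l(p-q+1)/p\rceil},\qquad\sigma=(Md)^{-2\gamma},$$

with $\mathcal J=\{2i\}$ and $\mathcal I=(d_{l,q-1},d_{lq}]$, where $d_{l0}=0$.

We have $\log_2(Md)\ge x_l\min(2,1/s)$ and $\lambda_{2i}\ge\exp(-C_0x_l/x_0)$. So for large $x_0$ we have $\sigma\le\lambda_{2i}$, and the sets $\mathcal I$ are nonempty. Also $M\le d^{2ps+1}$. For large $x_0$ and fixed $q$, the lengths $Md$ at least double from one $l$ to the next, which gives (6.2). Take $X$ from Lemma 6.5.

Let $T$ be the sum of the $p$ operators $T_i$ with a given $l$. Their sets $\mathcal I$ partition $[1,d_{lp}]$, and $d_{lp}^{-s}\le2^{-x_l}$. Each of these probes satisfies

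$$M^{-1/2}(\min\mathcal I)^{-s}\le2^{-x_l},\qquad\frac{d^2}\sigma=d^{2\gamma+2}M^{2\gamma}\le C2^{vx_l},$$

where

$$v=\max\Big\{4\gamma,\frac{2\gamma+2}s\Big\}+\frac{4\gamma}p=\frac1{\kappa_\infty}-2+\frac{4\gamma}p.$$

Choose the largest $l$ with $(2+v)x_l\le\log_2n$. Then $l=O(\log\log n)$, and (6.3) and Proposition 3.1 give

$$R_n\le C(\log n)^22^{-x_l}\le C(\log n)^2n^{-\kappa},\qquad\kappa=\frac{\beta^{-2p}}{2+v}.$$

With $p=1$, this proves (i) ⇒ (ii).

Under the assumptions of Theorem 4.3, every $\beta>1$ is admissible. Choose $p$ large, and then $\beta$ close to one, to obtain the upper bound. The lower bound follows from that of Theorem 4.2 by letting $\alpha\to\infty$. □

*Proof of Theorem 4.1, (ii) ⇒ (iii) ⇒ (i).* The first implication is clear. Suppose (iii) holds. Since $r_n\le1$, we may assume $r_n\le Cn^{-\kappa}$ for all $n\ge1$, with $\kappa<1$.

For $g(\theta)=\sum g_he^{\mathrm ih\theta}$, the norm $\|g\|_{\mathcal A}=\sum|g_h|+\sup|hg_h|$ is submultiplicative. By Lemma 6.1, all functions $\langle F_\theta e_j,e_i\rangle$ have norm at most some $A\ge1$. Their Fourier coefficients are real.

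Let $G_d(\theta)$ be the compression of $F_\theta$ to $\operatorname{span}(e_1,\dots,e_d)$. Put

$$g_d=\det G_d,\qquad w_d=4d^s\,d!\,A^d,\qquad y_d=w_d^{-1}\int g_d,$$

with $g_0=w_0=y_0=1$. Then $0\le g_d\le w_d$.

Define a real filter $b$ by

$$\sum_hb_he^{\mathrm ih\theta}=w_d^{-1}\operatorname{adj}(G_d(\theta))\,e_d.$$

Every entry of the adjugate has $\mathcal A$-norm at most $(d-1)!\,A^{d-1}$. Hence $\sum|b_h|_s\le1/4$ and $\sup|h|\,\|b_h\|\le1/4$, so $b\in\mathcal B_n$ for every $n$. The identity $G_d\operatorname{adj}G_d=g_dI$ and the cofactor formula give

$$\mathcal E(b)=w_d^{-2}\int g_dg_{d-1}\le y_d,\qquad\langle b_0,e_d\rangle=w_d^{-1}\int g_{d-1}\ge\frac{y_{d-1}}{Cd}.$$

If $ny_d\le1$, then by (6.1) the laws under $b$ and $0$ are within total variation distance $1/2$. In that case $r_n\ge\|b_0\|/4$. Take $n=\lfloor1/y_d\rfloor$, or let $n\to\infty$ if $y_d=0$. We obtain

$$y_{d-1}\le Cd\,y_d^\kappa,$$

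with $C\ge1$ independent of $d$. By induction, all $y_d$ are positive and

$$\kappa^d\log(1/y_d)\le\sum_{j\ge1}\kappa^{j-1}\log(Cj)<\infty.$$

The min–max principle gives $y_d\le\lambda_1^{d-1}\lambda_d$. Therefore $\log(1/\lambda_d)\le C\kappa^{-d}$, which implies (i). □
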